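# Conditions for the asymptotic equivalence of heavy-tailed density estimation and Gaussian white noise

Claude

*Autonomous unpublished manuscript*

Abstract— **Heavy-tailed data are often transformed so that ordinary smoothing theory can be applied. This paper asks when such a reduction is valid for all bounded losses at once, that is, when the sample is asymptotically equivalent in Le Cam's sense to Gaussian white noise. The densities are defined on the half-line. Their local tail exponent is unknown, lies between two positive constants and is Hölder continuous of order $\beta\in(1/2,1]$ on the logarithmic scale. It is proved that equivalence holds for every class of such densities that can be estimated outside the range of the sample with uniformly vanishing relative error. If the set of local exponents is convex, this condition is also necessary, and it holds if and only if the largest observation is asymptotically uninformative. Uniform convergence of the local exponent to an unknown limit is sufficient, however slow it is. For the class defined by a second-order bound with parameter $\rho>0$, the Le Cam distance has the exact order $n^{-\rho(\beta-1/2)/(\beta+\rho(2\beta+1))}$.**

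Index Terms—**Heavy-tailed distribution, Le Cam distance, white noise, tail index, extrapolation.**

## I. Introduction

File sizes, session durations and other characteristics of Web traffic have heavy-tailed distributions. Their densities are needed even near and beyond the largest observation, for example to classify an unusually large object [1], [2].

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,\infty)$, tail function $\bar F=1-F$ and maximum $X_{(n)}$. Markovich [1], following [2], maps the data to $[0,1]$ by a transformation fitted through the tail index, smooths them there and maps the estimate back. Behind this method lies a general question: can a heavy-tailed problem be treated as an ordinary smoothing problem?

For densities on $[0,1]$ that are bounded away from zero and have smoothness $\beta>1/2$, Nussbaum [3] proved that the sample is asymptotically equivalent to the observation
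$$dZ(x)=2\sqrt{nf(x)}\,dx+dW(x),\tag{1}$$
where $W$ is a Wiener process. Every procedure in one model then has a counterpart in the other with asymptotically the same risk, for every bounded loss. An explicit construction was given in [4]. The result fails for $\beta=1/2$ [5].

Mariucci [6] allowed unbounded intervals, provided that the ratio of $f$ to a known function lies between positive constants. This fixes the tail index in advance. Ray and Schmidt-Hieber found the order of the distance between the models on $[0,1]$ [7], and showed that equivalence fails over smoothness classes containing densities that are too small [8]. In extreme value theory, Drees [9] obtained white noise limits for local experiments around a fixed distribution.

To our knowledge, no global equivalence theorem covers a nonparametric class with unknown tail index. There is an evident obstacle. However large $n$ is, only a few observations lie near $X_{(n)}$, and their fluctuations are Poissonian.

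We show that this obstacle is tied to another problem raised in [1], the estimation of $f$ outside the range of the sample. Such extrapolation is impossible without restrictions [10], [11]. For the smooth heavy tails defined in Section II, the possibility of uniformly consistent extrapolation implies equivalence to (1) on the whole half-line. For classes with a convex set of local exponents the converse holds too, and a class that cannot be extrapolated is not equivalent to any Gaussian shift model.

The proofs use the dyadic coupling of [4], a resampling step of the kind used in [7], [12], and the duality for linear estimators of [13]. The lower bound follows the multiple testing scheme of [5], [7]. The new construction runs from left to right, so that each part of the data determines how the next part is coupled. Its last step either regenerates the tail from the body or couples it after a fitted Pareto transformation.

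Section II describes the model. Section III states the theorems, and Section IV applies them to tail models used for traffic data. The proofs are in the Appendices.

## II. Transformation approach

Let $T$ have a positive continuous derivative and let $g$ be the density of $T(X_1)$. The transformed sample carries the same information as the original one. The change of variable is also an isometry of $L_2$ spaces taking $\sqrt f$ to $\sqrt g$. Hence it turns (1) into the same model with $g$ in place of $f$.

No fixed transformation reduces our problem to that of [3], because densities with different tail indices have an unbounded ratio. For instance, the transformation $1-(1+\gamma x)^{-1/(2\gamma)}$ of [1] turns a Pareto tail with index $\gamma_0$ into a density of order $(1-y)^{2\gamma/\gamma_0-1}$. This has a zero or a pole at $1$ for all values of $\gamma_0$ but one.

We work with $Y_i=\ln(1+X_i)$ and define the *local tail exponent*
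$$a(t)=\frac{(1+x)f(x)}{\bar F(x)},\qquad t=\ln(1+x).$$
The density of $Y_i$ is $p=ae^{-A}$, where $A(t)=\int_0^ta$. If $a(t)\to\alpha$, the tail is regularly varying with index $\gamma=1/\alpha$.

Fix $0<a_0<a_1$, $L>0$ and $1/2<\beta\le1$. Let $\mathcal H$ be the class of densities with
$$a_0\le a(t)\le a_1,\qquad |a(t)-a(s)|\le L|t-s|^\beta,\qquad s,t\ge0.\tag{2}$$
No limit of $a$ is assumed. A subclass is called *convex* if its functions $a$ form a convex set.

Total variation distance is the supremum of the differences of probabilities of events. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that total variation is at most $H$. The deficiency of one experiment with respect to another is the least worst-case total variation error with which a randomization, not depending on $f$, turns the first into the second. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Bayes and minimax risks for losses in $[0,1]$ differ by at most $\Delta$ [14].

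For $\Theta\subset\mathcal H$, let $\mathcal E_n(\Theta)$ be the experiment of observing the sample, and $\mathcal G_n(\Theta)$ that of observing (1) on $[0,\infty)$. In $\mathcal E_n^-(\Theta)$ only the $n-1$ smallest observations are given. A *Gaussian shift experiment* observes an arbitrary Hilbert space valued function of $f$ in standard white noise.

## III. Equivalence and extrapolation

Let $\Theta_n\subset\mathcal H$ be non-empty classes. Consider the following properties.

**(A)** $\Delta(\mathcal E_n(\Theta_n),\mathcal G_n(\Theta_n))\to0$.

**(B)** The distance from $\mathcal E_n(\Theta_n)$ to some sequence of Gaussian shift experiments tends to zero.

**(C)** There are estimators $\hat f_n\ge0$ such that, for every $\varepsilon>0$,
$$\sup_{f\in\Theta_n}\mathbb P_f\Big\{\int_{X_{(n)}}^\infty|\hat f_n-f|>\varepsilon\int_{X_{(n)}}^\infty f\Big\}\to0.$$

**(D)** $\Delta(\mathcal E_n(\Theta_n),\mathcal E_n^-(\Theta_n))\to0$.

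**(E)** If $f_n,g_n\in\Theta_n$, $nH^2(f_n,g_n)$ is bounded, and $n\bar F_n(x_n)$ is bounded away from zero and infinity, then the tail functions satisfy $\bar G_n(x_n)/\bar F_n(x_n)\to1$.

*Theorem 1:* For arbitrary classes $\Theta_n\subset\mathcal H$,
$$\text{(C)}\Rightarrow\text{(A)}\Rightarrow\text{(B)}\Rightarrow\text{(E)},\qquad \text{(C)}\Rightarrow\text{(D)}\Rightarrow\text{(E)}.$$

*Theorem 2:* If the classes $\Theta_n\subset\mathcal H$ are convex, then (A)–(E) are equivalent.

*Remark 1:* Property (E) concerns only pairs of densities and is usually easy to check. Convexity is used only to derive (C) from (E). We do not know whether (A) implies (C) for all non-convex classes.

For $B,\rho>0$, let $\mathcal H_\rho$ consist of those $f\in\mathcal H$ for which, with some $\alpha=\alpha(f)$,
$$|a(t)-\alpha|\le B\,\bar F(x)^\rho,\qquad t=\ln(1+x)\ge0.\tag{3}$$

*Theorem 3:* There are positive constants $c,C$, depending only on $a_0,a_1,L,\beta,B,\rho$, such that for all large $n$
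$$c\,n^{-q}\le\Delta(\mathcal E_n(\mathcal H_\rho),\mathcal G_n(\mathcal H_\rho))\le C\,n^{-q},\qquad q=\frac{\rho(\beta-1/2)}{\beta+\rho(2\beta+1)}.$$

*Remark 2:* Put
$$\sigma=\frac{2\beta-1}{2\beta+1},\qquad K_n=n^{\rho(2\beta+1)/(\beta+\rho(2\beta+1))}.\tag{4}$$
Then $n^{-q}=K_n^{-\sigma/2}$. For densities bounded away from zero on $[0,1]$, the order is $n^{-\sigma/2}$ [7]. Thus the heavy tail replaces the sample size by $K_n$. The proof of the lower bound perturbs the density only near the $K_n$th largest observation.

## IV. Application to models of traffic characteristics

The first corollary concerns regularly varying tails with unknown index.

*Corollary 1:* Let $\omega$ be positive and non-increasing. Let $\Theta$ consist of those $f\in\mathcal H$ for which $|a(t)-\alpha|\le\omega(t)$ for all $t$ and some $\alpha\in[a_0,a_1]$. If $\omega(t)\to0$, then (A)–(E) hold for $\Theta$. Otherwise all of them fail.

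Regular variation is not necessary. Retransmission schemes that multiply a timeout by a constant after each failure suggest tails that oscillate in $\ln x$.

*Corollary 2:* Let $T>0$ and $0<\omega(t)\to0$. Then (A)–(E) hold for the class of $f\in\mathcal H$ with $|a(t+T)-a(t)|\le\omega(t)$ for all $t$.

For $a_0<\alpha<a_1$ and small $\varepsilon>0$, this class contains $a(t)=\alpha+\varepsilon\sin(2\pi t/T)$. The corresponding distribution is in no max-domain of attraction.

Whenever (A) holds, asymptotic minimax risks with bounded loss may be computed in (1). This covers the density, the tail index and high quantiles. Since $\Delta$ is subadditive over independent samples, it also covers classification from several training samples.

The estimates of $\gamma$ reported in [1] for Web data lie between $0.6$ and $0.95$. The generalized Pareto law used there has $a-1/\gamma=(1-1/\gamma)\bar F^{\gamma}$. For suitable constants, all these laws belong to one class $\mathcal H_\rho$ with $\beta=1$ and $\rho=0.6$. For that class $q=3/28$, against $1/6$ in the compact case. The approximation over the whole class therefore converges slowly, and no claim is made about its accuracy at the sample sizes of [1].

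## Appendix I. Auxiliary results

All proofs use the scale $t$. Constants in $\lesssim$ and $\asymp$ depend only on the parameters of the class. Put $\ell=np$ and $\Lambda(t)=\int_t^\infty\ell=ne^{-A(t)}$. By (2),
$$\ell=a\Lambda,\qquad e^{-a_1u}\le\frac{\Lambda(t+u)}{\Lambda(t)}\le e^{-a_0u},\qquad|\ln\ell(t)-\ln\ell(s)|\lesssim|t-s|^\beta\tag{5}$$
for $u\ge0$ and $|t-s|\le1$. A tilde marks the quantities of a second density. Since $H^2$ is at most the Kullback–Leibler divergence,
$$H^2(p,\tilde p)\le\int e^{-A}\Big(a\ln\frac a{\tilde a}-a+\tilde a\Big)\le a_0^{-1}\int e^{-A}(a-\tilde a)^2.\tag{6}$$

Let $P,Q$ be laws of a sequence and $P_k,Q_k$ the laws of its first $k$ terms. Let $H_k$ be the Hellinger distance between the conditional laws of the next term. Telescoping the affinities $\int\sqrt{dP_kdQ_k}$ gives
$$H^2(P,Q)=\sum_{k\ge0}\int H_k^2\sqrt{dP_k\,dQ_k}.\tag{7}$$
Each term is at most $\sup H_k^2$, and also at most $(\mathbb E_PH_k^4)^{1/2}$.

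Let $\mathcal P_n$ be the experiment of observing a Poisson process with intensity $\ell$. Put $r_n=(\ln n/n)^{\beta/(2\beta+1)}$.

*Lemma 1:* $\Delta(\mathcal E_n(\mathcal H),\mathcal P_n(\mathcal H))\lesssim r_n$. The randomizations can be chosen so that, for each integer $j\ge1$, an input without points in $[j,\infty)$ gives an output without points there.

*Proof:* Take a sample of size $N\ge n/2$. Let $\hat p$ be the histogram of its first $k=\lfloor n/4\rfloor$ points, with bins starting at $0$ and of width $h=1/\lceil(n/\ln n)^{1/(2\beta+1)}\rceil$. Draw a point from $\hat p$ and insert it at a uniformly chosen position among $k+1,\dots,N+1$.

Given the first $k$ points, the likelihood ratio of the remaining points to a true sample is the average of the $N+1-k$ values $\hat p(y_i)/p(y_i)$. The conditional total variation error is therefore
$$\lesssim n^{-1/2}\Big(\int(\hat p-p)^2/p\Big)^{1/2}.$$
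Let $T=\lceil3\ln n/a_0\rceil$. With probability at least $1-n^{-2}$, the histogram vanishes beyond $T$, and that region contributes at most $n^{-3}$ to the integral. By (5),
$$\mathbb E\int_0^T(\hat p-p)^2/p\lesssim h^{2\beta}+T/(nh)\lesssim r_n^2.$$
Thus an insertion costs $\lesssim n^{-1/2}r_n$. Deleting the last point costs nothing, and the errors of successive steps add.

A Poisson process listed in random order is a sample of Poisson size $N$, with $\mathbb E|N-n|\le\sqrt n$ and $\mathbb P\{N<n/2\}\le4/n$. Resizing from $N$ to $n$, or from $n$ to $N$, proves the bound. If the input size is below $n/2$, return $n$ zeros. The last assertion holds because integers are bin boundaries. ■

Next let $S$ be an interval or a half-line, and $\nu$ a probability measure on $S$ with positive density $\nu'$. Split $S$ repeatedly into halves of equal $\nu$-measure. For an interval $I$ of this tree, with halves $I',I''$, put
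$$\lambda_I=\int_I\ell,\qquad d_I=\frac{\lambda_{I'}-\lambda_{I''}}{\lambda_I},\qquad\chi_I=\frac{1_{I'}-1_{I''}}{\sqrt{\nu(I)}},\qquad e_I=\sqrt{\lambda_I}\,d_I-2\langle v,\chi_I\rangle.$$
Here $v=(\ell/\nu')^{1/2}$ and the inner product is that of $L_2(\nu)$. Let $\kappa_I$ be the squared Hellinger distance between the densities $\ell/\lambda_I$ and $\nu'/\nu(I)$ on $I$.

*Lemma 2:* There is a randomization, depending only on $\nu$, that turns the Poisson process on $S$ into a path from which the process can be recovered. The distance between the law of this path and that of $dZ=2\sqrt\ell\,dt+dW$ on $S$ satisfies
$$H^2\lesssim\lambda_S^{-1}+\lambda_S\kappa_S^2+\sum_I\big\{\min(1,\sqrt{\lambda_I})\,d_I^2+\lambda_Id_I^4+e_I^2\big\}.\tag{8}$$
Always $e_I^2\le\lambda_I\kappa_I^2$. If the oscillation of $\ln v$ on $I$ is at most $\varepsilon\lesssim1$, then
$$|d_I|\lesssim\varepsilon,\qquad\kappa_I\lesssim\varepsilon^2,\qquad\sum_{J\subseteq I}(\lambda_Jd_J^4+e_J^2)\lesssim\lambda_I\varepsilon^4.\tag{9}$$

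*Proof:* We use two bounds from [4, Theorems 4 and 5]. Let $U$ be an independent uniform variable on $[-1/2,1/2)$, and $\Phi$ the standard normal distribution function. Let $F_m$ be the distribution function of $\mathrm{Bin}(m,1/2)+U$. With a universal constant $C$:

- If $N$ is Poisson with mean $\lambda$, the squared Hellinger distance from the law of $2\,\mathrm{sgn}(N+U)|N+U|^{1/2}$ to $\mathcal N(2\sqrt\lambda,1)$ is at most $C/\lambda$.
- If $N$ is $\mathrm{Bin}(m,(1+d)/2)$, the squared Hellinger distance from the law of $\Phi^{-1}(F_m(N+U))$ to $\mathcal N(\sqrt m\,d,1)$ is at most $C(d^2+md^4)$. It is zero for $m=0$.

Let $N_I$ be the number of points in $I$. Apply the first map to $N_S$. Then, level by level, apply the second to $N_{I'}$ with $m=N_I$. All counts can be recovered from the outputs by inversion and rounding.

Regard the outputs as coordinates in the orthonormal basis $\sqrt{\nu'},\ \sqrt{\nu'}\chi_I$ of $L_2(S)$. After modification on a Wiener null set, the passage between paths and coordinates is a Borel bijection. The coordinates of $Z$ are independent normal variables with variance one and means $2\langle v,1\rangle$ and $2\langle v,\chi_I\rangle$.

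Since $2\sqrt{\lambda_S}-2\langle v,1\rangle=\sqrt{\lambda_S}\kappa_S$, the first coordinate gives the first two terms of (8). At $I$, the conditional squared distance is
$$\lesssim d_I^21\{N_I>0\}+N_Id_I^4+(\sqrt{N_I}-\sqrt{\lambda_I})^2d_I^2+e_I^2.$$
The $L_2$ norms of $1\{N_I>0\}$ and $(\sqrt{N_I}-\sqrt{\lambda_I})^2$ are $\lesssim\min(1,\sqrt{\lambda_I})$. That of $N_I$ is at most $\lambda_I+\sqrt{\lambda_I}$. Now (7) and $|d_I|\le1$ give (8).

Put $v_J=(\lambda_J/\nu(J))^{1/2}$. Then $\sqrt{\lambda_J}d_J=\langle v^2,\chi_J\rangle/v_J$. Hence, for any constant $c$,
$$e_J=2(c/v_J-1)\langle v-c,\chi_J\rangle+\langle(v-c)^2,\chi_J\rangle/v_J.$$
The choice $c=v_J$ gives $|e_J|\le\sqrt{\lambda_J}\kappa_J$.

For (9), take $c=\inf_Iv$. Then $|v-c|\lesssim\varepsilon c$ on $I$, which gives the first two bounds. Bessel's inequality gives $\sum_{J\subseteq I}e_J^2\lesssim\varepsilon^4c^2\nu(I)\le\varepsilon^4\lambda_I$. It gives the same bound for the sum of the terms $\lambda_Jd_J^4\lesssim\varepsilon^2c^{-2}\langle v^2-c^2,\chi_J\rangle^2$. ■

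For a path $Z$ and a level $K$, define
$$\xi_j=Z(j+1)-Z(j),\qquad\tau=\min\{j\ge1:\xi_{j-1}<\sqrt K\}.$$
Let $Z^\tau$ denote $\tau$ together with the path on $[0,\tau]$.

*Lemma 3:* There is $K_0$ such that the following holds for $K_0\le K\le n/K_0$. A randomization not depending on $f$ reads the Poisson process from left to right and produces a stopped path $Z^\tau$. This path uses only the points in $[0,\tau)$ and determines them. Uniformly over $\mathcal H$, its law is within $O(K^{-\sigma/2})$ in total variation of the law of the stopped white noise. Moreover, $\Lambda(\tau)\asymp K$ with probability $1-O(K^{-\sigma/2})$.

*Proof:* Put $\xi_{-1}=\sqrt n$. Suppose that the path has been built on $[0,j]$ and has not stopped. Divide $[j,j+1)$ into
$$m_j=\lceil\xi_{j-1}^{2/(2\beta+1)}\rceil$$
equal cells. Apply Lemma 2 to each cell with uniform $\nu$, and append the resulting increments. The number $m_j$ is a function of the earlier path, so the points can be recovered successively.

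Let $\mu_j=2\int_j^{j+1}\sqrt\ell\asymp\Lambda(j)^{1/2}$, and let $j^*$ be the first $j$ with $\mu_j<\sqrt K/2$. By (5), $\Lambda(j^*)\asymp K$. Call the past at stage $j\le\tau$ *good* if
$$|\xi_i-\mu_i|\le\mu_i^{1/3}\quad\text{for all }i<j.\tag{10}$$
For large $K_0$ we have $\mu_i^{1/3}\le\mu_i/2$ for $i\le j^*$. Hence a good past implies $j\le j^*+1$ and $\xi_{j-1}^2\asymp\Lambda(j)$. If $j=\tau$, it also implies $\Lambda(\tau)\asymp K$. In the white noise model, the probability that the past becomes bad by stage $\tau$ is at most
$$\sum_{i\le j^*}2\exp(-\mu_i^{2/3}/2)\lesssim1/K.$$

On an interval at depth $k$ in a cell, $\ln v$ has oscillation $\lesssim(m_j2^k)^{-\beta}$. Since $\beta>1/2$, the sum of $d_I^2$ over a cell is $\lesssim m_j^{-2\beta}$. Add (8) over the cells and use (9). Given a good past, the squared distance at stage $j<\tau$ is
$$\lesssim\frac{m_j^2}{\Lambda(j)}+m_j^{1-2\beta}+\Lambda(j)m_j^{-4\beta}\lesssim\Lambda(j)^{-\sigma}.\tag{11}$$

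Let $Q$ be the white noise law and $Q'$ the constructed law. Let $Q''$ use the transitions of $Q'$ while the past is good, and those of $Q$ afterwards. By (5), (7) and (11),
$$H^2(Q,Q'')\lesssim\sum_{j\le j^*+1}\Lambda(j)^{-\sigma}\lesssim K^{-\sigma}.$$
The laws $Q'$ and $Q''$ agree on good paths. Their common probability of a bad path is at most $Q(\text{bad})+H(Q,Q'')$. Both remaining assertions follow. ■

## Appendix II. Proof of Theorem 1

*Proof:* **(C) implies (A).** The law of $\Lambda(Y_{(n)})$ does not depend on $f$ and converges to the standard exponential law. Thus (C) gives estimators $\hat p_n$ with
$$n\int_{Y_{(n)}}^\infty|\hat p_n-p|\to0\tag{12}$$
in probability, uniformly over $\Theta_n$.

For an integer $j\ge1$, define an estimator $\hat\ell_j$ in the Poisson model as follows. Erase all points in $[j,\infty)$, convert the rest to a sample of size $n$ by Lemma 1, and apply $n\hat p_n$.

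The erased process has the law of the original process conditioned on an event of probability $e^{-\Lambda(j)}$. Erasure therefore multiplies the probability of any event by at most $e^{\Lambda(j)}$. The converted sample has its maximum below $j$. Consequently, (12) and Lemma 1 show that for each fixed $M$
$$\int_j^\infty|\hat\ell_j-\ell|\to0\tag{13}$$
in probability, uniformly over $f\in\Theta_n$ and $j$ with $\Lambda(j)\le M$.

Fix $K\ge K_0$ and apply Lemma 3. Only boundedly many integers satisfy $\Lambda(j)\asymp K$. By a union bound, (13) holds at $j=\tau$ outside an event of probability $O(K^{-\sigma/2})+o(1)$. The estimator $\hat\ell_\tau$ is a randomized function of $Z^\tau$, so the same holds when $Z^\tau$ is the stopped white noise. If $\hat\ell_\tau$ is not integrable on $[\tau,\infty)$, replace it by zero.

Given $Z^\tau$, the remaining observation on $[\tau,\infty)$ is a Poisson process with intensity $\ell$ in one model, and white noise with drift $2\sqrt\ell$ in the other. Simulate it with $\hat\ell_\tau$ in place of $\ell$. The conditional total variation errors are at most $\int_\tau^\infty|\hat\ell_\tau-\ell|$ and its square root, respectively. Each experiment is thus within $O(K^{-\sigma/2})+o(1)$ of observing its own $Z^\tau$. By Lemma 3,
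$$\limsup_n\Delta(\mathcal P_n(\Theta_n),\mathcal G_n(\Theta_n))\lesssim K^{-\sigma/2}.$$
Let $K\to\infty$ and use Lemma 1. This proves (A), and (A) trivially implies (B).

**(B) implies (E).** For a pair of laws put $b(u)=\int\min(u\,dP_0,dP_1)$. For $0<s<1$,
$$\eta_s:=\int dP_0^{1-s}dP_1^s=s(1-s)\int_0^\infty u^{s-2}b(u)\,du.\tag{14}$$
Here $b(u)/(1+u)$ is a Bayes error and $b(u)\le\min(1,u)$. Hence $\eta_s$ is uniformly continuous with respect to $\Delta$.

A Gaussian shift pair at distance $D$ has $\eta_s=\exp(-s(1-s)D^2/2)$, and so $\eta_{1/4}\eta_{3/4}=\eta_{1/2}^{3/2}$. For samples from $p,\tilde p$ with bounded $nH^2(p,\tilde p)$,
$$-\ln\eta_s=n\int\{(1-s)p+s\tilde p-p^{1-s}\tilde p^s\}+o(1)=O(1).$$
Expanding the fourth power, we find
$$\tfrac32\ln\eta_{1/2}-\ln\eta_{1/4}-\ln\eta_{3/4}=\frac n4\int(p^{1/4}-\tilde p^{1/4})^4+o(1).$$
Under (B) the left side tends to zero. Minkowski's inequality in $L_4(t,\infty)$ then gives $\sup_t|\Lambda(t)^{1/4}-\tilde\Lambda(t)^{1/4}|\to0$. This implies (E).

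**(C) implies (D).** List the $n-1$ smallest observations in random order and call their maximum $y$. Their law has density $\Lambda(y)$ with respect to that of an ordinary sample of size $n-1$. Under the latter law, $\mathbb E\Lambda(y)^2\le2$. Given these points, the deleted observation has the law $P_y$ of $Y_1$ conditioned on $Y_1>y$.

Insert one point as in Lemma 1 and compute $\hat p_n$. Suppose first that the input is an ordinary sample. The inserted point can exceed $y$ only if it comes from the last non-empty bin, whose mass tends to zero in probability uniformly over $\mathcal H$. By (C), the relative $L_1$ error of $\hat p_n$ on $(y,\infty)$ tends to zero in probability. The Cauchy–Schwarz inequality transfers this conclusion to the actual input.

Now discard the inserted point and draw the missing observation from the normalized restriction of $\hat p_n$ to $(y,\infty)$. After a random permutation, this restores the sample with uniformly vanishing error.

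**(D) implies (E).** Let $nH^2(p,\tilde p)$ be bounded and let $\Lambda(t_n)$ be bounded away from zero and infinity. Minkowski's inequality gives
$$\sup_t\big|\Lambda(t)^{1/2}-\tilde\Lambda(t)^{1/2}\big|\le\sqrt n\,H(p,\tilde p)=O(1).\tag{15}$$
Deleting the maximum increases $\eta_{1/2}$ by
$$\frac{n-1}2\int H^2(P_y,\tilde P_y)\sqrt{\Lambda\tilde\Lambda\,p\tilde p}\,(y)\Big(\int_0^y\sqrt{p\tilde p}\Big)^{n-2}dy.$$
Under (D) this tends to zero.

Fix a large $K$ and consider the unit interval starting where $\Lambda=K$. On it $\tilde\Lambda\asymp\Lambda\asymp K$, and
$$\int_0^y\sqrt{p\tilde p}\ge1-\tfrac12H^2(p,\tilde p)-n^{-1}\sqrt{\Lambda(y)\tilde\Lambda(y)}=1-O(K/n).$$
So the weight multiplying $H^2(P_y,\tilde P_y)$ is bounded below there, uniformly in large $n$. Hence $H(P_{y_n},\tilde P_{y_n})\to0$ for some $y_n$ in this interval. For large $K$ we have $y_n<t_n$, and by (15)
$$\frac{\tilde\Lambda(t_n)}{\Lambda(t_n)}=(1+o(1))\frac{\tilde\Lambda(y_n)}{\Lambda(y_n)}=1+O(K^{-1/2})+o(1).$$
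Letting $K\to\infty$ proves (E). ■

## Appendix III. Proof of Theorem 2

*Proof:* It remains to derive (C) from (E). By (E), for every fixed $M$,
$$\varepsilon_n(M):=\sup|A(t)-\tilde A(t)|\to0,$$
where the supremum is over pairs in $\Theta_n$ and points $t$ with $nH^2(p,\tilde p)\le M$ and $1/M\le\Lambda(t)\le M$.

Fix $M\ge1$ and $\zeta>0$. Let $w(s)$ be one plus the number of the first $\lfloor n/2\rfloor$ observations that are at least $\lfloor s\rfloor$. There is $M_1=M_1(\zeta)$ such that, with probability at least $1-\zeta$,
$$M_1^{-1}\le w(s)/(1+\Lambda(s))\le M_1\quad\text{for all }s.\tag{16}$$
Indeed, apply Chebyshev's inequality at the integers where $\Lambda$ exceeds a large constant. The resulting bounds $O(1/\Lambda(j))$ have a small sum by (5). For the remaining $s$, use monotonicity.

For given $w$ and $t$, let $\Theta_{w,t}$ be the set of exponents $a$ from $\Theta_n$ such that
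$$1/M\le\Lambda(t)\le M,\qquad1/M_2\le\Lambda(s)/w(s)\le M_2\quad(s\le t),$$
where $M_2=(M+1)M_1$. This set is convex, because $\ln\Lambda(s)$ is affine in $a$. On the event (16) it contains the true exponent whenever $1/M\le\Lambda(t)\le M$. If it is empty, put $\hat A(t)=0$.

Otherwise let $V=\Theta_{w,t}-\Theta_{w,t}$ and $\|u\|^2=\int_0^twu^2$. By (5) and (6), two members of $\Theta_{w,t}$ at distance at most one satisfy
$$nH^2\le M_3:=a_0^{-1}(M_2+a_1^2M/a_0).$$
Put $\varepsilon_n=\varepsilon_n(\max(M,M_3))$. The set $V$ is convex and symmetric, so rescaling gives
$$\int_0^tu\le\varepsilon_n(1+\|u\|),\qquad u\in V.$$
Apply the minimax theorem to $\int_0^t(1-w\varphi)u$, with $u\in V$ and $\varphi$ in the weakly compact ball $\|\varphi\|\le\varepsilon_n$. It yields a $\varphi$ in this ball such that
$$\Big|\int_0^t(1-w\varphi)u\Big|\le\varepsilon_n,\qquad u\in V.\tag{17}$$

Fix $a^*\in\Theta_{w,t}$. Let $N$ be the counting process of the second half of the sample, and $R(s)$ the number of its points in $[s,\infty)$. Define
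$$\hat A(t)=\int_0^t(1-w\varphi)a^*\,ds+\int_0^tw\varphi\,\frac{dN}R.$$
Condition on $w$ and suppose that the true $a$ lies in $\Theta_{w,t}$. The process $N$ has intensity $aR$. By (17), $\hat A(t)-A(t)$ differs by at most $\varepsilon_n$ from
$$\int_0^tw\varphi\,\frac{1\{R>0\}}R(dN-aR\,ds)-\int_0^tw\varphi a\,1\{R=0\}\,ds.$$
The first term is a martingale. Since $\mathbb E[1\{R>0\}/R]\le2/\mathbb ER\le4/\Lambda$, its variance is at most $4a_1M_2\varepsilon_n^2$. By Cauchy–Schwarz, the second term has second moment at most
$$a_1^2\varepsilon_n^2M_2\int_0^\infty\Lambda e^{-\Lambda/2}\,ds\le2a_1^2M_2\varepsilon_n^2/a_0.$$
Thus, on the event (16), $\hat A(t)-A(t)\to0$ in probability, uniformly over $f\in\Theta_n$ and $t$ with $1/M\le\Lambda(t)\le M$.

Fix $h\in(0,1)$ and $T>0$. For $t\in\{0,h,2h,\dots\}$ with $t\le Y_{(n)}+T$, put
$$\hat p=h^{-1}\big(e^{-\hat A(t)}-e^{-\hat A(t+h)}\big)_+\quad\text{on }[t,t+h),$$
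and put $\hat p=0$ elsewhere. Only countably many pairs $(w,t)$ occur, so this estimator is measurable.

Choose $M$ so large that $1/M\le\Lambda\le M$ on $[Y_{(n)}-h,Y_{(n)}+T+h]$ with probability at least $1-\zeta$. Only boundedly many grid points satisfy these inequalities. By (5), outside an event of probability $2\zeta+o(1)$, the relative error in (C) is at most $Ch^\beta+e^{-a_0T}+\zeta$. A diagonal choice with $h,\zeta\to0$ and $T\to\infty$ gives (C). ■

## Appendix IV. Proof of Theorem 3

*Proof:* Let $K=K_n$ be given by (4), and put
$$\delta=(K/n)^\rho=K^{-\beta/(2\beta+1)}.$$
Then $K\delta^4=\delta^{2-1/\beta}=K^{-\sigma}$. Since $r_n=o(n^{-\sigma/2})$ and $K\le n$, Lemma 1 allows us to replace $\mathcal E_n$ by $\mathcal P_n$.

**Upper bound.** Run the construction of Lemma 3. At time $\tau$, compute $2\ln(\xi_{\tau-2}/\xi_{\tau-1})$, and let $\hat\alpha$ be the nearest point of a finite grid of mesh at most $1/n$ in $[a_0,a_1]$. Put $\hat\alpha=a_0$ if $\tau=1$ or the logarithm is undefined.

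Suppose that the past is good. Then $\Lambda(\tau)\asymp K$, and $\tau\ge2$ for large $n$. By (3), $\ell(t+1)/\ell(t)=e^{-\alpha}(1+O(\delta))$ for $t\ge\tau-2$. Hence $2\ln(\mu_{\tau-2}/\mu_{\tau-1})=\alpha+O(\delta)$. By (10), the two increments have relative errors $O(K^{-1/3})$, and $K^{-1/3}\le\delta$. Thus $|\hat\alpha-\alpha|\lesssim\delta$.

Complete the path by applying Lemma 2 to $S=[\tau,\infty)$ with $\nu'(t)=\hat\alpha e^{-\hat\alpha(t-\tau)}$. In the original scale, this is the fitted Pareto law. The tree consists of the half-lines
$$S_i=[\tau+i\ln2/\hat\alpha,\infty),\qquad i\ge0,$$
and the subtrees of the intervals $I_i=S_i\setminus S_{i+1}$. For some $c>0$, we have $\lambda_{S_i}\lesssim Ke^{-ci}$, and on $S_i$
$$|a-\alpha|\lesssim\delta_i:=\delta e^{-ci},\qquad|a-\hat\alpha|\lesssim\delta.$$

For the half-lines, $d_{S_i}=1-\exp(-\int_{I_i}(a-\hat\alpha))=O(\delta)$. Also $\kappa_{S_i}\lesssim\delta^2$, by (6) applied to the conditional laws. Hence
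$$\lambda_{S_i}d_{S_i}^4+e_{S_i}^2\lesssim\lambda_{S_i}\delta^4.$$

Next, $2\ln v(t)=\text{const}+\ln a(t)-\int_\tau^t(a-\hat\alpha)$. An interval at depth $k$ below $I_i$ has length of order $2^{-k}$. The oscillation of $\ln v$ on it is therefore $\lesssim\min(\delta_i,2^{-k\beta})+\delta2^{-k}$. By (9),
$$\sum_{J\subseteq I_i}d_J^2\lesssim\sum_k2^k\{\min(\delta_i^2,2^{-2k\beta})+\delta^24^{-k}\}\lesssim\delta_i^{2-1/\beta}+\delta^2,$$
$$\sum_{J\subseteq I_i}(\lambda_Jd_J^4+e_J^2)\lesssim\lambda_{S_i}\delta^4.$$
Since $\sum_i\min(1,\sqrt{\lambda_{S_i}})\lesssim\ln K$, inequality (8) bounds the squared distance at this last stage by a constant times
$$K^{-1}+K\delta^4+\delta^{2-1/\beta}+\delta^2\ln K\lesssim K^{-\sigma}.$$

So the final bound in (11) holds also at stage $j=\tau$. The last paragraph of the proof of Lemma 3 now applies to the whole path and gives total variation error $O(K^{-\sigma/2})$. The path determines $\tau$ and $\hat\alpha$, and hence all Poisson points. Applying the recovery map to true white noise bounds the other deficiency by the same quantity.

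**Lower bound.** Let $\alpha=(a_0+a_1)/2$, define $t_0$ by $ne^{-\alpha t_0}=K$, and put $m=\lceil K^{1/(2\beta+1)}\rceil$. Choose a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^3>0$. For $\theta\in\{0,1\}^m$ let
$$a_\theta(t)=\alpha+c_0\delta\sum_{i=1}^m\theta_i\,\psi\big(m(t-t_0)-i+1\big).$$
We have $\delta\asymp m^{-\beta}$, and $\bar F^\rho\asymp\delta$ on $[t_0,t_0+1]$. Hence all these densities belong to $\mathcal H_\rho$ if the constant $c_0$ is small.

Divide $[t_0,t_0+1)$ into $m$ equal cells. Since $\int\psi=0$, the bit $\theta_i$ changes the intensity only in the $i$th cell. Both experiments are therefore products of $m$ binary experiments and an uninformative part. In a cell the two intensities are $\ell_0$ and $\ell_0(1+g)$, where $\ell_0(t)=n\alpha e^{-\alpha t}$ and $g$ is the rescaled function $c_0\delta\psi/\alpha$ up to an error $O(\delta/m)$. As $K/m\asymp\delta^{-2}$, the integrals over the cell satisfy
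$$\int\ell_0g^2\asymp1,\qquad\int\ell_0g^3\asymp\delta,\qquad\int\ell_0g^4\lesssim\delta^2.$$

Let $D^2=4\int\ell_0(\sqrt{1+g}-1)^2\asymp1$. Under the two hypotheses, the Gaussian log-likelihood ratio has the laws $\mathcal N(\mp D^2/2,D^2)$. The Poisson one is $\int\ln(1+g)\,dN-\int\ell_0g$, with means $\mp D^2/2+O(\delta)$ and variances $D^2+O(\delta)$.

The Berry–Esseen bound for a Poisson integral $\int\phi\,dN$ with intensity $\ell$ is $C\int|\phi|^3\ell/(\int\phi^2\ell)^{3/2}$. So under either hypothesis the distribution functions of the two likelihood ratios differ by $O(\delta)$. For a likelihood ratio $\mathcal L$,
$$b(u)=\int_0^uP_0\{\mathcal L>x\}\,dx=\int_0^1P_1\{u/\mathcal L>x\}\,dx.$$
Marking the Poisson and Gaussian experiments by superscripts, we obtain
$$|b^P(u)-b^G(u)|\lesssim\delta\min(1,u).\tag{18}$$

On the other hand, $\ln\eta_s^P=\int\ell_0\{(1+g)^s-1-sg\}$. Taylor's formula gives
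$$\ln\eta_s^P-\ln\eta_s^G=\frac{s(1-s)(1-2s)}{12}\int\ell_0g^3+O(\delta^2).$$
Take $s=1/4$. By (14), $\int u^{-7/4}(b^P-b^G)\,du\gtrsim\delta$. By (18), the same holds for the integral over $[1/M,M]$ if the constant $M$ is large. Hence in each cell there is $u_i\in[1/M,M]$ with $b^P(u_i)-b^G(u_i)\gtrsim\delta$.

Give the bits independent priors with $\mathbb P\{\theta_i=0\}=u_i/(1+u_i)$. Their Bayes errors then satisfy $\pi_i^P\ge\pi_i^G+c\delta$ for some $c>0$. Consider the loss equal to one if more than $k$ bits are wrong, and zero otherwise. The bits are independent a posteriori, so choosing the more probable value of each is optimal. The Bayes risk is thus the probability that a sum of independent Bernoulli variables with means $\pi_i$ exceeds $k$.

With independent uniform variables $U_i$ on $[0,1]$, put
$$\Sigma=\sum_i1\{U_i\le\pi_i^G\},\qquad\Sigma'=\sum_i1\{U_i\le\pi_i^G+c\delta\}.$$
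Comparison of the Bayes risks gives $\Delta\ge\mathbb P\{\Sigma\le k<\Sigma'\}$ for every $k$.

Let $\mathcal I$ be the set of integers within $10\sqrt m$ of $\mathbb E\Sigma$. Note that $m\delta=o(\sqrt m)$. Given that the $i$th indicators differ, Chebyshev's inequality puts both sums in $\mathcal I$ with probability at least $1/2$. Therefore
$$\sum_{k\in\mathcal I}\mathbb P\{\Sigma\le k<\Sigma'\}\ge\mathbb E\big[(\Sigma'-\Sigma)1\{\Sigma,\Sigma'\in\mathcal I\}\big]\ge cm\delta/2.$$
It follows that $\Delta\gtrsim\sqrt m\,\delta\asymp K^{-\sigma/2}$. ■

## Appendix V. Proofs of Corollaries 1 and 2

*Proof:* Both classes are convex, so by Theorem 2 it is enough to examine (E).

For Corollary 2, take two sequences of densities as in (E), with corresponding points $t_n\to\infty$. Put $D_i=(A-\tilde A)(t_n-iT)$. By (5) and (15), $\limsup_n|D_k|\le Ce^{-a_0kT/2}$ for all large $k$, with $C$ independent of $k$. The assumption on $a$ gives $D_{i-1}-2D_i+D_{i+1}\to0$ for each fixed $i$. Hence
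$$D_0=(k+1)D_k-kD_{k+1}+o(1).$$
Letting $n\to\infty$ and then $k\to\infty$ gives $D_0\to0$, which is (E).

If $\omega\to0$, the class of Corollary 1 is contained in that of Corollary 2 with $2\omega$ in place of $\omega$, and (E) follows.

Otherwise $\inf\omega>0$. Put $\alpha=(a_0+a_1)/2$ and $t_n=\alpha^{-1}\ln n$. Compare $a\equiv\alpha$ with $\tilde a(t)=\alpha+\phi(t_n-t)$, where $\phi\ge0$ is a fixed small smooth non-zero function supported in $(0,1)$. Both densities belong to the class, and $nH^2$ is bounded by (6). But $\Lambda(t_n)=1$, while $\tilde\Lambda(t_n)=\exp(-\int\phi)<1$. Thus (E) fails. ■
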